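# WORST-CASE PATH LENGTH OF A NONMONOTONE GRADIENT METHOD FOR CONVEX MULTIOBJECTIVE OPTIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the distance traveled by the nonmonotone gradient method of Zhao, Yao and Yao on problems with $m$ continuously differentiable convex objectives in $\mathbb R^n$, when the averaging parameters are at most $\eta<1$. If the net displacement and the decrease of each objective are at most one, then the path length is $O(\sqrt{1+\eta m})$ for fixed $n$ and $\eta$ bounded away from one. This order is attained when $n\ge3$ and $m\ge\ln\frac1{1-\eta}$, and the dependence on $\eta\to1$ is then determined up to the square root of a logarithm. Thus the worst-case length grows like $\sqrt m$ for every fixed $\eta>0$, while it stays bounded for the monotone method. No bound on the Lipschitz constants of the gradients is imposed in these statements. As consequences, every bounded sequence of iterates has finite length, and we characterize the nonincreasing margins that are possible in a direction assumption used to prove linear convergence.

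**Keywords.** Gradient method; Multiobjective optimization; Nonmonotone line search; Path length; Self-contracted sequence.

## 1. Introduction

A constrained multiobjective optimization problem has the form
$$\min_{x\in C}F(x),\tag{1.1}$$
where $C\subseteq\mathbb R^n$ is closed and convex and $F=(f_1,\dots,f_m)^T$. Gradient methods for (1.1) move along a direction $v_k$ of common descent [1, 2]. Fliege, Vaz and Vicente [3] accepted a stepsize when every objective stays close to its linearization. Zhao, Yao and Yao [4] relaxed this test to
$$F(x_k+tv_k)\preceq C_k+tJF(x_k)v_k+\frac{\gamma t}{2}\|v_k\|^2e,\tag{1.2}$$
where $e$ is the vector of ones and $C_k$ is the Zhang–Hager average [5] of the past function values, controlled by parameters $\eta_k\le\eta<1$. Related nonmonotone methods and their convergence or complexity are studied in [6, 7, 8, 9].

In (1.2), each objective has its own allowance $C_k^i-f_i(x_k)$ for an increase. The convergence proof in [4] adds up these allowances over all objectives. This could be mere overestimation, since every new objective also adds a test that the step must pass. It could also reflect a real effect, with the objectives using their allowances one after another. We therefore ask:

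*How far can the iterates travel, and does the answer depend on the number of objectives?*

The question also bears on the linear convergence theorem of [4], whose direction assumption is a lower bound on a length.

For one convex objective, length estimates come from the theory of self-contracted curves, which goes back to Manselli and Pucci [10] and was developed by Daniilidis, David, Durand-Cartagena and Lemenant [11]. Gupta, Balakrishnan and Ramdas [12] applied it to gradient descent with short steps. Böhm and Daniilidis [13] treated the proximal gradient method, including a monotone backtracking test similar to (1.2). These results are the closest to ours. They rely on the iterates being self-contracted, which fails under (1.2). For scalar Zhang–Hager methods, convergence of the iterates is known under the Kurdyka–Łojasiewicz property [14], which convex functions need not have. We know of no length estimate for a nonmonotone multiobjective method under convexity alone.

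In this work, we answer the question for convex $F$. Let $W_n(m,\eta)$ be the supremum of the path lengths when the net displacement and the decrease of every objective are at most one, and put $M=1/(1-\eta)$. We prove that
$$c\,M\sqrt{1+\eta m}\ \le\ W_n(m,\eta)\ \le\ K_n\,M\sqrt{1+\eta m}\,\sqrt{1+\ln M}.\tag{1.3}$$
Here $c>0$ is absolute and $K_n$ depends only on $n$. The upper bound always holds. The lower bound holds for $n\ge3$ and $m\ge\ln M$, which covers every $m\ge2$ for the customary value $\eta=0.85$. The long paths occur even for unconstrained smooth problems whose objectives have a common minimizer. The Lipschitz constants of their gradients grow with $m$, and we show that this is unavoidable without constraints.

Section 2 collects the preliminary results. Section 3 recalls the algorithm and reduces the length estimate to a sum of error terms. The main results are proved in Section 4, and Section 5 concludes the paper.

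## 2. Notations and Preliminary Results

We use the Euclidean inner product and norm. The symbol $\preceq$ denotes the componentwise order of $\mathbb R^m$, and a superscript $i$ denotes a component. Throughout, $C$ is nonempty, closed and convex, and each $f_i$ is convex on $C$ and continuously differentiable near $C$. Lipschitz continuity of the gradients is assumed only where stated. The symbol $K_n$ denotes a constant depending only on $n$, whose value may change from line to line.

**Definition 2.1.** A sequence $z_0,\dots,z_P$ is *self-contracted* if $\|z_{r+1}-z_p\|\le\|z_r-z_p\|$ whenever $r<p$.

**Proposition 2.1.** ([11, Theorem 3.3]; see [13, Section 2] for sequences) *For every $n$ there is a constant $\Lambda_n$ such that each self-contracted sequence in $\mathbb R^n$ satisfies*
$$\sum_{r<P}\|z_{r+1}-z_r\|\le\Lambda_n\operatorname{diam}\{z_0,\dots,z_P\}.$$

Errors in the defining inequality can be absorbed by one additional coordinate.

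**Lemma 2.1.** *Let $z_0,\dots,z_P\in\mathbb R^n$ and $\beta_r\ge0$ satisfy $\|z_{r+1}-z_p\|^2\le\|z_r-z_p\|^2+\beta_r^2$ whenever $r<p$. Then*
$$\sum_{r<P}\|z_{r+1}-z_r\|\le2\Lambda_{n+1}\Big(\|z_0-z_P\|+\sum_{r<P}\beta_r\Big).$$

*Proof.* Put $B_r=\sum_{h=r}^{P-1}\beta_h$. For $r<p$ we have $(B_r-B_p)^2\ge\beta_r^2+(B_{r+1}-B_p)^2$. Hence the points $(z_r,B_r)\in\mathbb R^{n+1}$ form a self-contracted sequence. All of them lie within distance $\|z_0-z_P\|+B_0$ of the last one, and Proposition 2.1 applies. □

Our examples use the following standard interpolation argument.

**Lemma 2.2.** *Let finitely many triples $(x_k,y_k,p_k)\in\mathbb R^n\times\mathbb R\times\mathbb R^n$ satisfy*
$$y_l>y_k+\langle p_k,x_l-x_k\rangle\quad\text{for all }l\ne k.\tag{2.1}$$
*Then some convex $C^\infty$ function $f$ with Lipschitz gradient satisfies $f(x_k)=y_k$ and $\nabla f(x_k)=p_k$ for all $k$.*

*Proof.* The function $x\mapsto\max_k\{y_k+\langle p_k,x-x_k\rangle\}$ is convex and Lipschitz, and it equals its $k$th affine piece near $x_k$. Convolve it with an even $C^\infty$ probability density of sufficiently small support. □

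## 3. The Algorithm and Properties

We first recall the method of [4].

**Algorithm 3.1.**

**Step 1** Take $\gamma\in(0,1)$, $\eta\in[0,1)$ and $x_0\in C$. Put $C_0=F(x_0)$, $Q_0=1$ and $k=0$.

**Step 2** Compute the minimizer $v_k$ over $C-x_k$ of
$$\varphi_k(v)=\max_i\langle\nabla f_i(x_k),v\rangle+\tfrac12\|v\|^2 .$$

**Step 3** Stop if $v_k=0$. This happens in particular if some $\nabla f_i(x_k)$ vanishes.

**Step 4** Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ satisfying (1.2), and put $x_{k+1}=x_k+t_kv_k$.

**Step 5** Pick $\eta_k\in[0,\eta]$ and put
$$Q_{k+1}=\eta_kQ_k+1,\qquad C_{k+1}=\Big(1-\frac1{Q_{k+1}}\Big)C_k+\frac{F(x_{k+1})}{Q_{k+1}}.\tag{3.1}$$
Increase $k$ by one and return to Step 2.

With $M=1/(1-\eta)$, we have $1\le Q_k\le M$ and $M-1=\eta M$. The optimality condition in Step 2 [4, (3.8) and (3.10)] gives a vector $\lambda_k$ in the unit simplex such that $g_k=\sum_i\lambda_k^i\nabla f_i(x_k)$ satisfies
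$$\langle g_k,v_k\rangle=\max_i\langle\nabla f_i(x_k),v_k\rangle,\qquad\langle v_k+g_k,z-x_k-v_k\rangle\ge0\quad(z\in C).\tag{3.2}$$
We set $C_{-1}=C_0$ and write
$$d_k=-t_k\langle g_k,v_k\rangle,\qquad E(k,l)=\sum_{j=k}^{l-1}d_j,\qquad s_k=C_k-F(x_k),\qquad\tau_k=\sum_{j<k}t_j .$$

The next lemma collects elementary facts that are essentially contained in [4, 5].

**Lemma 3.1.** *Algorithm 3.1 is well defined. For all $i$ and $k\le l$,*
$$\|x_{k+1}-x_k\|^2\le t_k\|v_k\|^2\le d_k,\tag{3.3}$$
$$E(k,l)\le2M(C_k^i-C_l^i),\tag{3.4}$$
$$0\le s_k^i\le\eta M(C_{k-1}^i-C_k^i).\tag{3.5}$$

*Proof.* We have $s_0=0$. Suppose that $s_k\succeq0$ and $v_k\neq0$. By differentiability, (1.2) holds for small $t$, so $t_k$ exists. Taking $z=x_k$ in (3.2) gives (3.3). Then (1.2) yields $F(x_{k+1})\preceq C_k-\frac12d_ke$. By (3.1),
$$C_k-C_{k+1}=\frac{C_k-F(x_{k+1})}{Q_{k+1}}\succeq\frac{d_k}{2M}e,\qquad s_{k+1}=(Q_{k+1}-1)(C_k-C_{k+1}).$$
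The assertions follow by induction and summation. □

We next refine [4, Proposition 4.1] by using a later iterate as the comparison point. For $j<p$, define
$$\delta_j^p=\|x_{j+1}-x_p\|^2-\|x_j-x_p\|^2+\frac{t_j}{2M}E(j,p).$$
The last term plays the role of the classical bound on $\int t\|\dot x(t)\|^2dt$ for convex gradient flows [15].

**Lemma 3.2.** *For $z\in C$ and $j<p$,*
$$\|x_{j+1}-z\|^2\le\|x_j-z\|^2+2d_j+2t_j\langle\lambda_j,F(z)-F(x_j)\rangle,\tag{3.6}$$
$$\delta_j^p\le2d_j+t_j\langle\lambda_j,2s_j-(C_j-C_p)\rangle\le2d_j+2t_j\langle\lambda_j,s_j\rangle.\tag{3.7}$$

*Proof.* By (3.2),
$$\begin{aligned}\|x_{j+1}-z\|^2-\|x_j-z\|^2&=t_j^2\|v_j\|^2-2t_j\langle v_j,z-x_j\rangle\\&\le(t_j^2-2t_j)\|v_j\|^2+2d_j+2t_j\langle g_j,z-x_j\rangle .\end{aligned}$$
Convexity and $t_j\le1$ give (3.6). For (3.7), take $z=x_p$ and note that $F(x_p)-F(x_j)\preceq s_j-(C_j-C_p)$. Then use $\langle\lambda_j,C_j-C_p\rangle\ge E(j,p)/(2M)\ge0$, which follows from (3.4). □

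Fix $N\ge1$ such that $x_N$ is generated, and put
$$\ell_N=\sum_{k<N}\|x_{k+1}-x_k\|,\qquad D=\|x_0-x_N\|,\qquad\Delta=\max_i\big(f_i(x_0)-f_i(x_N)\big).$$
By Lemma 3.1,
$$0<C_0^i-C_N^i\le\Delta,\qquad E(0,N)\le2M\Delta.\tag{3.8}$$

We group the steps according to the size of $\tau_k$. Let $k_0=0$. For $r\ge1$, let $k_r$ be the least $k\le N$ with $\tau_k\ge2^r$, or $k_r=N$ if there is none. Let $P$ be the first index with $k_P=N$. For $r<P$, put
$$I_r=\{k_r,\dots,k_{r+1}-1\},\qquad T_r=\sum_{j\in I_r}t_j .$$
Since $t_j\le1$,
$$T_r\le3\cdot2^r\quad(r<P),\qquad T_r\ge2^{r-1}\quad(r<P-1).\tag{3.9}$$
Finally, let $\beta_r$ be the least nonnegative number such that
$$\sum_{j\in I_r}\delta_j^p\le\beta_r^2\quad\text{whenever }k_{r+1}\le p\le N.\tag{3.10}$$

**Proposition 3.1.** *We have $\ell_N\le K_n\sqrt M\,\big(D+\sqrt\Delta+\sum_{r<P}\beta_r\big)$.*

*Proof.* By (3.10), the points $z_r=x_{k_r}$ satisfy the hypothesis of Lemma 2.1. It remains to compare $\ell_N$ with the length of this subsequence.

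By (3.3) and the Cauchy–Schwarz inequality, the steps in $I_r$ have total length at most $\sqrt{T_rE(k_r,k_{r+1})}$. For $r=0$, this is at most $\sqrt{6M\Delta}$. For $1\le r<P$, apply (3.10) to $I_{r-1}$ with $p=k_{r+1}$ to get
$$\frac{T_{r-1}}{2M}E(k_r,k_{r+1})\le\|z_{r-1}-z_{r+1}\|^2+\beta_{r-1}^2 .$$
Since $T_r\le12T_{r-1}$ by (3.9), the steps in $I_r$ have total length at most
$$\sqrt{24M}\,\big(\|z_{r-1}-z_r\|+\|z_r-z_{r+1}\|+\beta_{r-1}\big).$$
Sum over $r$ and apply Lemma 2.1. □

## 4. Path Length Analysis

We prove the two bounds in (1.3) and then turn to infinite sequences of iterates.

### 4.1. The upper bound.

The usual quasi-Fejér argument controls $\sum\beta_r^2$, whereas we need $\sum\beta_r$. The additional observation is that an allowance $s_j^i$ is harmful in (3.7) only if objective $i$ has just used up a fixed fraction of its remaining decrease. This can happen only rarely for each objective.

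**Theorem 4.1.** *For convex $F$, $\eta<1$ and every $N\ge1$ such that $x_N$ is generated by Algorithm 3.1,*
$$\ell_N\le K_n\sqrt{M(1+\ln M)}\,\Big(D^2+M(1+\eta m)\Delta\Big)^{1/2}.$$

*Proof.* Put $R^2=D^2+4M\Delta+2\eta Mm\Delta$. By Proposition 3.1, it suffices to bound $\sum\beta_r$ by an absolute multiple of $R\sqrt{1+\ln M}$.

Let $\sigma_j=\max_is_j^i$. By (3.5) and (3.8),
$$\sigma_j\le\eta M\Delta\quad(j<N),\qquad\sum_{j<N}\sigma_j\le\eta Mm\Delta .$$
Summing (3.7) over $j<k$ with $p=N$ gives
$$\|x_k-x_N\|^2+\frac{\tau_k}{2M}E(k,N)\le R^2 .$$
Using (3.8) for $r=0$, we deduce that
$$\|x_k-x_p\|\le2R\quad(k,p\le N),\qquad E(k_r,N)\le2MR^22^{-r}\quad(r<P).\tag{4.1}$$
Summing (3.7) over $I_r$ and using (3.9) now gives two estimates:
$$\sum_{r<P}\beta_r^2\le R^2,\qquad\qquad\beta_r^2\le R^2\Big(\frac{4M}{2^r}+\frac{3\cdot2^r}{m}\Big).\tag{4.2}$$

We claim a third estimate:
$$\beta_r^2\le21R^2u^{-1/4}\quad\text{if }u:=\frac{2^r}{mM^2}\ge1.\tag{4.3}$$
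Fix $p$ with $k_{r+1}\le p\le N$, and put $G_j^i=C_j^i-C_p^i$ for $-1\le j\le p$. These numbers lie in $[0,\Delta]$ and are nonincreasing in $j$. Call $j\in I_r$ *exceptional* if, for some $i$,
$$2s_j^i>G_j^i\quad\text{and}\quad G_{j-1}^i>\Delta/u.\tag{4.4}$$

If (4.4) holds, then $G_j^i<2\eta M(G_{j-1}^i-G_j^i)$ by (3.5), and so
$$G_j^i\le\Big(1-\frac1{2M}\Big)G_{j-1}^i .$$
For a given $i$, condition (4.4) can therefore hold for at most $1+2M\ln u\le4M\sqrt u$ indices $j$. Thus the number $\nu$ of exceptional indices satisfies
$$\nu2^{-r}\le\frac{4}{M\sqrt u}.$$

For an exceptional index, we use the definition of $\delta_j^p$ together with (3.3) and (4.1), which give $\delta_j^p\le4R\sqrt{d_j}+R^22^{-r}$. By the Cauchy–Schwarz inequality, these indices contribute to the sum in (3.10) at most
$$4R\sqrt{\nu E(k_r,N)}+\nu R^22^{-r}\le4\sqrt8\,R^2u^{-1/4}+4R^2u^{-1/2}\le16R^2u^{-1/4}.$$

If $j$ is not exceptional, then the first inequality in (3.7) and (3.5) give
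$$\delta_j^p\le2d_j+2\eta M\sum_{i:\ G_{j-1}^i\le\Delta/u}(G_{j-1}^i-G_j^i).$$
For each $i$, the differences occurring here sum over $j$ to at most $\Delta/u$. Hence the nonexceptional indices contribute at most
$$2E(k_r,N)+2\eta Mm\Delta/u\le5R^2/u .$$
This proves (4.3).

It remains to sum over $r$. The indices with $M\le2^r\le m$ contribute $O(R)$ to $\sum\beta_r$, since the second estimate in (4.2) bounds their contribution by two geometric series. The indices with $2^r\ge mM^2$ contribute $O(R)$ by (4.3). Every other index satisfies $2^r<M$ or $m<2^r<mM^2$, so there are at most $2+3\log_2M$ of them. By the first estimate in (4.2) and the Cauchy–Schwarz inequality, they contribute at most $R\sqrt{2+3\log_2M}$. □

### 4.2. The lower bound.

In the following construction, the iterates follow an oscillating orbit of gradient descent for a quadratic function. The objectives take turns in agreeing with this quadratic, so that each of them spends its allowance only on every $m$th step.

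**Theorem 4.2.** *There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\gamma,\eta\in(0,1)$ and $m\ge\ln M$. Then there are convex $C^\infty$ functions $f_1,\dots,f_m$ on $C=\mathbb R^n$ with Lipschitz gradients, and a point $x_0$, such that Algorithm 3.1 with $\eta_k\equiv\eta$ stops at a common minimizer $x_N$ of all $f_i$, and*
$$D\le1,\qquad\Delta\le1,\qquad\ell_N\ge cM\sqrt{\eta m}.$$

*Proof.* We may take $n=3$, since the functions need not depend on further coordinates. We prescribe the iterates, values and gradients, apply Lemma 2.2, and rescale at the end.

*The iterates.* Put $N=m\lfloor M\rfloor+1$ and $H=(44\exp(8)\,m/\eta)^{1/2}>10$. Let
$$x_0=(1,1,-1-H),\qquad x_k=(2^{-k},4^{-k},(-1)^k)\quad(1\le k\le N).$$
Write $v_k=x_{k+1}-x_k$ and $w_k=\|v_k\|^2$, and let
$$\psi(\xi_1,\xi_2,\xi_3)=\tfrac14\xi_1^2+\tfrac38\xi_2^2+\xi_3^2 .$$
Then $v_0=(-\frac12,-\frac34,H)$. For $1\le k<N$, we have $v_k=-\nabla\psi(x_k)$ and $4<w_k<5$. The numbers $\psi(x_1),\dots,\psi(x_N)$ decrease strictly and lie in $(1,2)$. The vectors $u_k=(3\cdot2^{-k-1},-1,0)$ satisfy
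$$\langle u_k,x_l-x_k\rangle=-(2^{-l}-2^{-k})(2^{-l}-2^{-k-1}),\tag{4.5}$$
which is zero for $l\in\{k,k+1\}$ and negative otherwise.

*The values.* Set $i(0)=1$. For $1\le k<N$, let $i(k)\in\{1,\dots,m\}$ be congruent to $k$ modulo $m$. Put
$$y_0^1=\psi(x_1)+(1-\tfrac\gamma2)w_0,\qquad y_0^i=2w_0\quad(i\ne1),\qquad C_0=y_0 .$$
For $k=1,\dots,N$, define recursively
$$y_k^i=\begin{cases}\psi(x_k)&\text{if }k=N\text{ or }i=i(k),\\ C_{k-1}^i-w_{k-1}&\text{otherwise,}\end{cases}$$
and compute $C_k$ from (3.1) with $y_k$ in place of $F(x_k)$. We claim that
$$C_k^i\ge7\quad(1\le k<N).\tag{4.6}$$

Since $Q_k=1+\eta+\dots+\eta^k$, we have
$$\frac1{Q_k}=\frac1M+\frac{\eta^{k+1}}{Q_k}\le\frac1M+\frac1{k+1}.$$
Using $m\ge\ln M$, we obtain
$$\sum_{k=1}^{N-1}\frac1{Q_k}\le m+\ln(2mM)\le3m.\tag{4.7}$$

Let $\Pi_i$ be the product of the factors $1-1/Q_k$ over the indices $1\le k<N$ with $i(k)=i$. If $\eta<\frac12$, there is just one factor, and it is at least $\eta/2$. If $\eta\ge\frac12$, then $1/Q_k\le\frac23$, so each factor is at least $\exp(-2/Q_k)$. Except for the first one, each number $1/Q_k$ involved is at most the average of the preceding $m$ terms in (4.7). These numbers therefore sum to at most $1+3=4$. In both cases, $\Pi_i\ge\eta\exp(-8)$.

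Now $C_0^1\ge w_0/2$, and $C_1^i\ge w_0$ for $i\ne1$. Moreover, for $k<N$,
$$C_k^i\ge(1-1/Q_k)C_{k-1}^i\quad(k\ge1,\ i=i(k)),\qquad C_k^i\ge C_{k-1}^i-5/Q_k\quad(k\ge2,\ i\ne i(k)).$$
Iterating these inequalities gives $C_k^i\ge\Pi_iw_0/2-15m\ge7m$, which proves (4.6).

From (4.6) and the definitions, we get
$$y_k^i\ge\psi(x_k)\quad(1\le k\le N),\qquad y_{k+1}^i\le C_k^i-(1-\tfrac\gamma2)w_k\quad(0\le k<N).\tag{4.8}$$
The second inequality and (3.1) imply that $y_k^i\le C_k^i$ for all $k$.

*The gradients.* Put $p_N^i=0$. For $k<N$, put $p_k^{i(k)}=-v_k$ and, for $i\ne i(k)$,
$$p_k^i=-\alpha_k^iv_k+Au_k,\qquad\alpha_k^i=\frac{C_k^i-y_{k+1}^i}{w_k}+\frac\gamma2,$$
where $A>0$ will be large. By (4.8), $\alpha_k^i\ge1$. We check (2.1) for each objective $i$ in four cases.

(a) Let $k=N$. Then $y_N^i=\psi(x_N)$ is strictly smaller than every other $y_l^i$, as required.

(b) Let $k<N$ and $i\ne i(k)$. For $l=k+1$, the right side of (2.1) is
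$$y_{k+1}^i-(C_k^i-y_k^i)-\gamma w_k/2<y_{k+1}^i .$$
For all other $l\ne k$, inequality (2.1) follows from (4.5) once $A$ is large enough.

(c) Let $1\le k<N$ and $i=i(k)$. The right side of (2.1) is the linearization of $\psi$ at $x_k$. For $l\ge1$, it is less than $\psi(x_l)\le y_l^i$ by strict convexity. For $l=0$, it is at most $2+3(H+4)<H^2/2\le y_0^i$.

(d) Let $k=0$ and $i=1$. The right side of (2.1) equals
$$\psi(x_1)-\gamma w_0/2-\langle v_0,x_l-x_1\rangle .$$
With $b=\frac14-4^{-l}\ge0$, we have
$$\psi(x_1)-\psi(x_l)=\tfrac14b+\tfrac38b(\tfrac14+4^{-l})\le\tfrac34b\le\langle v_0,x_l-x_1\rangle .$$
So the right side is less than $\psi(x_l)\le y_l^1$.

Lemma 2.2 now provides the functions $f_i$.

*The run of the algorithm.* For $k<N$, we have $\langle p_k^i,v_k\rangle\le-w_k$, with equality for $i=i(k)$. Hence, for every $v$,
$$\varphi_k(v)\ge-\langle v_k,v\rangle+\tfrac12\|v\|^2\ge-\tfrac12w_k=\varphi_k(v_k).$$
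Thus Step 2 returns $v_k\ne0$. The test (1.2) holds at $t=1$: for $i=i(k)$ by (4.8), and for the other objectives by the choice of $\alpha_k^i$. The algorithm therefore generates $x_0,\dots,x_N$ and stops at $x_N$, where all gradients vanish.

For this run, $\ell_N\ge2N\ge mM$, $D\le2H$ and $\Delta\le2w_0\le4H^2$. Replacing $F(x)$ by $F(2Hx)/(4H^2)$ and $x_0$ by $x_0/(2H)$ divides all iterates by $2H$. The rescaled run has $D\le1$, $\Delta\le1$ and length at least $mM/(2H)$, which is an absolute multiple of $M\sqrt{\eta m}$. □

Recall that $W_n(m,\eta)$ is the supremum of $\ell_N$ over all convex problems with $m$ objectives in $\mathbb R^n$, all runs of Algorithm 3.1 with parameter $\eta$, and all $N$ for which $D\le1$ and $\Delta\le1$.

**Corollary 4.1.** *The upper bound in (1.3) holds for all $n,m\ge1$ and $\eta\in[0,1)$. The lower bound holds if, in addition, $n\ge3$ and $m\ge\ln M$.*

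*Proof.* The upper bound follows from Theorem 4.1. If $\eta m\ge\frac12$, the lower bound follows from Theorem 4.2. Otherwise $M\sqrt{1+\eta m}<3$, while one step on identical linear objectives with unit gradient shows that $W_n(m,\eta)\ge1$. □

**Remark 4.1.** On the problem of Theorem 4.2, the monotone method ($\eta=0$) started at the same $x_0$ has length at most $K_n$. Indeed, no objective can decrease by more than one. Hence (3.6) and (3.8) keep all its iterates within distance $\sqrt5$ of the common minimizer, and Theorem 4.1 applies with $M=1$. The long path is thus caused by the averaging in the line search.

The next result shows that unconstrained examples of this kind need Lipschitz constants that grow with $m$.

**Proposition 4.1.** *If $C=\mathbb R^n$ and every $\nabla f_i$ is $L$-Lipschitz, then $\ell_N\le K(D+\sqrt\Delta)$, where $K$ depends only on $n$, $\eta$ and $L$.*

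*Proof.* In this proof, $K$ denotes various constants depending only on $n,\eta,L$. By (3.2), $g_j=-v_j$. The descent lemma for $\langle\lambda_j,F\rangle$ and (3.3) give
$$\langle\lambda_j,F(x_{j-h})-F(x_j)\rangle\le\tfrac12\|v_j\|^2+\tfrac{1+L}2\,hE(j-h,j).$$
The vector $C_j$ is a convex combination of the vectors $F(x_{j-h})$, $0\le h\le j$, with weights at most $\eta^h$. So (3.7) yields
$$\delta_j^p\le\varepsilon_j:=3d_j+(1+L)\sum_{h=1}^jh\eta^hE(j-h,j).$$
Writing $(k-h)_+=\max\{k-h,0\}$, we obtain
$$\sum_{j=k}^{N-1}\varepsilon_j\le3E(k,N)+(1+L)\sum_{h\ge1}h^2\eta^hE((k-h)_+,N).\tag{4.9}$$
In particular, $\sum_{j<N}\varepsilon_j\le K\Delta$. Summing $\delta_j^N\le\varepsilon_j$ over $j<k$ and using (3.8), we get
$$E(k,N)\le\frac{K(D^2+\Delta)}{1+\tau_k}.$$
Since $1+\tau_k\le(1+h)(1+\tau_{(k-h)_+})$, the right side of (4.9) is also at most $K(D^2+\Delta)/(1+\tau_k)$. Taking $k=k_r$ gives $\beta_r^2\le K(D^2+\Delta)2^{-r}$, and Proposition 3.1 applies. □

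### 4.3. Infinite sequences of iterates.

Suppose now that the algorithm does not stop. The convergence theorem of [4] uses the following assumption from [6].

**(A1)** Some $z\in C$ satisfies $F(z)\preceq C_k$ for all $k$.

**Corollary 4.2.** *For convex $F$ and $\eta<1$, the following are equivalent:*

*(i) (A1) holds;*

*(ii) $\{x_k\}$ is bounded;*

*(iii) $\sum_k\|x_{k+1}-x_k\|<\infty$.*

*If they hold and the gradients are Lipschitz on $C$, then $\sum_k\|v_k\|<\infty$.*

*Proof.* Under (A1), the sequence $\{C_k\}$ is bounded below, so $\sum d_k$ and $\sum s_k$ converge by Lemma 3.1. Since $F(z)-F(x_k)\preceq s_k$, inequality (3.6) gives (ii).

Under (ii), the numbers $D$ and $\Delta$ are bounded in $N$, and Theorem 4.1 gives (iii).

Under (iii), the iterates converge to some $z\in C$. Letting $l\to\infty$ in $F(x_l)\preceq C_l\preceq C_k$ gives (i).

Finally, if the gradients are $L$-Lipschitz, then $t_k\ge\min\{1,\gamma/(2L)\}$ by [4, Lemma 3.2], and the last assertion follows. □

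The linear convergence result [4, Theorem 4.3] also assumes, following [8], that
$$\langle\nabla f_i(x_k),v_k\rangle\le-c_k\|\nabla f_i(x_k)\|\quad\text{for all }i\text{ and }k,\tag{4.10}$$
with a constant margin $c_k\equiv c_0>0$. Under the other hypotheses of that theorem, $v_k\to0$ along any infinite run, so a constant margin is possible only for finite runs. We can now determine exactly how fast the margin must decay.

**Theorem 4.3.** *Let $n,m\ge1$, $\gamma\in(0,1)$ and $\eta\in[0,1)$, and let $\{c_k\}$ be positive and nonincreasing. There is a convex problem with Lipschitz gradients and an infinite run of Algorithm 3.1 satisfying (A1) and (4.10) if and only if $\sum_kc_k<\infty$.*

*Proof.* No gradient vanishes along an infinite run, so (4.10) implies $c_k\le\|v_k\|$. Necessity follows from Corollary 4.2.

For sufficiency, we may take $n=m=1$, since we can repeat an objective and ignore coordinates. Put $a_0=c_0$ and $a_{k+1}=\max\{c_{k+1},(1-\gamma)a_k\}$. This sequence is nonincreasing, and $\gamma\sum a_k\le\sum c_k$. Let $x_k=\sum_{j\ge k}a_j$.

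Define $f'$ to be zero on $(-\infty,0]$, equal to $a_k$ at $x_k$, affine on each $[x_{k+1},x_k]$, and constant on $[x_0,\infty)$. Its slopes $(a_k-a_{k+1})/a_k$ lie in $[0,\gamma]$. So $f$ is convex with $\gamma$-Lipschitz derivative, and on $C=\mathbb R$ the unit step always satisfies (1.2). The algorithm generates $\{x_k\}$ with $v_k=-a_k$. Assumption (A1) holds with $z=0$, and (4.10) holds because $a_k\ge c_k$. □

## 5. Conclusion

For convex problems in a fixed dimension $n\ge3$ and a fixed averaging parameter $\eta\in(0,1)$, the normalized worst-case path length of Algorithm 3.1 is of exact order $\sqrt m$ as $m\to\infty$. For $\eta=0$, it is bounded independently of $m$. The summation over the objectives in the analysis of [4] therefore reflects a real feature of the method. Nevertheless, every bounded sequence of iterates has finite length.

We have not determined the order in dimensions one and two, or whether the factor $\sqrt{1+\ln M}$ in (1.3) is needed. It also remains open whether Proposition 4.1 extends to constrained problems.
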